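\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xh}{\widehat{\mathbf{x}}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\CC}{\mathbf{C}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\QQ}{\mathbf{Q}}
\newcommand{\II}{\mathbf{I}}
\newcommand{\bz}{\boldsymbol\zeta}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\bS}{\boldsymbol\Sigma}
\newcommand{\db}{\bar\partial}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{Dark-Fringe Limits for Fixed Interferometers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holography with an intense reference estimates a coherent field with a mean square error of one per mode, which is the quantum limit. Fisher information suggests that a large interferometer can do as well with no reference. Here we show that, at finite photon numbers, no fixed passive interferometer with photon counters does so. For Gaussian random fields with $\alpha$ photons per mode and a reference of $R$ photons per mode, the least error per mode over all such systems and all estimators is $1+(e^{-R/\alpha}\ln\alpha+O(1))/\alpha$ in the limit of many modes. The logarithm comes from shot noise near the zeros of the interference pattern. With no reference, every large system exceeds the quantum limit by at least 3\% at some field intensity, and there are systems that asymptotically never exceed it by more than 25\%. To stay within a factor $1+\epsilon$ at every intensity, a reference of $(1+o(1))\ln(1/\epsilon)/(e\epsilon)$ photons per mode is necessary and sufficient as $\epsilon\to0$.
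\end{abstract}

\section*{Introduction}

A detector records intensity, so the phase of a field must be found by interfering the field with a reference or with itself. The first approach is holography and the second is phase retrieval. Brady, Schulz and Wang~\cite{bsw,sbw} compared the two under Poisson noise and conservation of energy. They showed that the Cram\'er-Rao bound for $N$ modes is at least $N$, apart from a correction for the global phase. They also showed that holography with an intense reference attains this value, and that reference-free networks of $L$-mode interferometers approach it on Gaussian random fields as $N$ and $L$ grow. They concluded that the reference can be dispensed with.

Without a reference, the Cram\'er-Rao bound does not depend on the brightness of the field. It describes the attainable error as the number of photons per mode tends to infinity. This paper studies the error itself, for the same measurements and the same random fields, when that number is a finite $\alpha$. The interferometer is arbitrary, but it is fixed before any photon is detected. We make three contributions, stated here for large $N$:
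\begin{enumerate}
\item we show that the best error per mode with $R$ reference photons per mode is $1+(e^{-R/\alpha}\ln\alpha+O(1))/\alpha$ for $\alpha\ge1$, uniformly in $R$;
\item we show that the best reference-free system, judged at its worst $\alpha$, has error between $1.03N$ and $1.25N$; and
\item we show that this worst-case error per mode is $1+\ln R/(eR)+O(1/R)$ for large $R$, so that no finite reference attains the quantum limit at every intensity.
\end{enumerate}
The lower bounds hold for any number of detectors and for biased as well as unbiased estimators. They have an explicit form at every $N$. The upper bounds are asymptotic existence results, and we make no claim of computational efficiency.

The closest earlier work on optimal measurement design uses Fisher information. In quantum state estimation, a reference-free network is a rank-one measurement applied to each photon separately. The covariant measurement is optimal to first order at every pure state~\cite{hayashi,gm}. A finite measurement can be optimal at one state~\cite{li} but not at all of them~\cite{zh}. Xiao, Yang and Zhu~\cite{xyz} recently showed that a number of bases independent of the dimension comes arbitrarily close at every state. The loss found here is invisible to Fisher information, and it persists however closely the covariant measurement is approximated.

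Results at finite photon number have mostly concerned random measurement matrices. Chen and Cand\`es~\cite{cc} and Huang, Li and Needell~\cite{hln} bound the error under Poisson noise up to constant factors. For random ensembles, the threshold for nontrivial recovery~\cite{mm} and the exact limiting Bayes error~\cite{barbier,maillard} are also known. Those formulas do not constrain what a designed matrix can do. Our upper bound is a self-contained version of that kind of calculation. The main new ingredient is a matching converse over all matrices.

The converse belongs to the general class of Weinstein and Weiss~\cite{ww}, and it uses a weighted score as in Bobrovsky, Mayer-Wolf and Zakai~\cite{bmz}. Conservation of energy makes the posterior density a Gaussian times the squared modulus of an entire function, which lets us use the basic identity of H\"ormander's $\db$ method~\cite{hormander}. Our choice of weight is guided by the following heuristic. A detector with normalized amplitude $z$ fires at a rate proportional to $|z|^2$, and each count adds a term of size $|z|^{-2}$ to the Hessian of the log-likelihood. The variance of the Hessian therefore involves the average of $|z|^{-2}$. This diverges logarithmically at dark fringes, until it is cut off at the resolution $|z|^2\approx1/\alpha$.

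\section*{Measurements and Estimation Error}

This section defines the problem, states three results, and proves the lower bound. It then draws the consequences for holography and for phase retrieval.

We write the field as $\sqrt\alpha\,\x$, where $\x\sim CN(\mathbf 0,\II)$ has $N$ entries and $\alpha>0$. A \emph{system with reference at most $R$} is a finite matrix $\A$ with $N$ columns, together with a complex vector $\boldsymbol\rho$, such that
\[
\A^\dagger\A=\II,\qquad \|\boldsymbol\rho\|^2\le RN .
\]
The amplitudes at the detectors are $\mathbf y=\boldsymbol\rho+\sqrt\alpha\,\A\x$. Given $\x$, the counts $d_m$ are independent Poisson variables with means $|y_m|^2$. The lower bounds also cover lossy systems, since a matrix with $\A^\dagger\A\preceq\II$ can be completed by adding rows.

So as not to penalize phase retrieval for the global phase, we set $\dist(\xh,\x)=\min_{|c|=1}\|\xh-c\x\|$. The error per mode of a system is
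\[
\MM(\alpha)=\frac{\alpha}{N}\,\inf_{\xh}E\big[\dist(\xh(\dd),\x)^2\big],
\]
where the estimator may depend on $\alpha$. The quantum limit of~\cite{bsw} is $\MM=1$. A lower bound on $\MM$ is also a lower bound on the error per mode at the worst field. Define
\begin{equation}
S(\beta)=\sum_{j\ge1}\frac{j\,(\beta+3j+1)}{(j+1)(j+2)(\beta+2j)^2}.
\label{eq:S}
\end{equation}

\medskip\noindent\textbf{Result 1.} \emph{For every $N$, every $\alpha>0$ and every system with reference at most $R$,}
\begin{equation}
\MM(\alpha)\ \ge\ \frac{\alpha}{1+\alpha}+e^{-R/\alpha}\Big(\frac{\alpha}{1+\alpha}\Big)^2S(1+\alpha)-\frac7{\sqrt N}.
\label{eq:lower}
\end{equation}
\emph{In particular, for $\alpha\ge1$,}
\begin{equation}
\MM(\alpha)\ \ge\ 1+\frac{e^{-R/\alpha}\ln\alpha-10}{\alpha}-\frac7{\sqrt N}.
\label{eq:lowerlog}
\end{equation}

\medskip\noindent\textbf{Result 2.} \emph{There is an absolute constant $K$ with the following property. For every $R\ge0$ there is a sequence of systems with reference at most $R$, indexed by $N$ and independent of $\alpha$, such that for every $\alpha\ge1$}
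\begin{equation}
\limsup_{N\to\infty}\MM(\alpha)\le U(\alpha,R/\alpha),\qquad
U(\tau,r)=\min\Big\{\frac54,\ 1+\frac{e^{-r}\ln\tau+Ke^{-r/3}}{\tau}\Big\}.
\label{eq:upper}
\end{equation}

For $\alpha\le1$ the zero estimate already gives $\MM(\alpha)\le1$. A general-purpose sensor must work at every intensity, so we also define
\[
W(R)=\inf\ \sup_{\alpha>0}\ \limsup_{N\to\infty}\MM(\alpha),
\]
where the infimum is over sequences of systems with reference at most $R$.

\medskip\noindent\textbf{Result 3.} \emph{We have $1.03\le W(0)\le1.25$, and $W(R)>1$ for every finite $R$. As $R\to\infty$,}
\begin{equation}
W(R)=1+\frac{\ln R}{eR}+O\Big(\frac1R\Big).
\label{eq:W}
\end{equation}

Throughout, $r=R/\alpha$, norms of matrices and tensors are Frobenius norms, and $\partial_k,\db_k$ are the Wirtinger derivatives with respect to $x_k$. Zero rows of $\A$ carry no information and are discarded. We write row $m$ as $\sqrt{w_m}\,\uu_m^\dagger$ with $\|\uu_m\|=1$, and put
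\[
b_m=\frac{\rho_m}{\sqrt{\alpha w_m}},\qquad z_m=\uu_m^\dagger\x+b_m,\qquad \lambda_m=|y_m|^2=\alpha w_m|z_m|^2 .
\]
Then $z_m\sim CN(b_m,1)$, $\sum_mw_m=N$ and $\sum_mw_m|b_m|^2\le rN$.

\subsection*{A Weighted Lower Bound}

We first dispose of the global phase. Suppose the estimator also receives
\begin{equation}
\bz=\sqrt s\,\x+\mathbf g,
\label{eq:side}
\end{equation}
where $s>0$ and $\mathbf g\sim CN(\mathbf 0,\II)$ is independent of $(\x,\dd)$. Let $\bmu=E[\x\mid\dd,\bz]$. Given any estimator $\xh(\dd)$, choose a unit vector $\mathbf v(\dd)$ of which $\xh$ is a multiple. The estimate $\mathbf v\mathbf v^\dagger\bz/\sqrt s$ has mean square error $E\|(\II-\mathbf v\mathbf v^\dagger)\x\|^2+1/s$. Since $\bmu$ does at least as well,
\begin{equation}
E\big[\dist(\xh,\x)^2\big]\ge E\|\x-\bmu\|^2-1/s .
\label{eq:phase}
\end{equation}

Because $\A^\dagger\A=\II$, the posterior density of $\x$ given $(\dd,\bz)$ has the form
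\begin{equation}
P(\x)=|p(\x)|^2e^{-\beta\|\x\|^2},\qquad \beta=1+\alpha+s,\qquad p(\x)=e^{\ell(\x)}\prod_mz_m^{d_m},
\label{eq:post}
\end{equation}
where $\ell$ is a complex affine function that depends on the data. We write $\langle\cdot\rangle$ for the posterior average. Off the null set where $p=0$, define
\[
F_k=\frac{\partial_kp}{p},\qquad \delta_kf=\frac{\partial_k(Pf)}{P}=\partial_kf+(F_k-\beta\bar x_k)f .
\]
We apply $\delta_k$ to \emph{admissible} functions $f(\x,\dd)$. These are polynomials in $\dd$ whose coefficients are smooth in $\x$ and grow at most exponentially, as do all their derivatives. For admissible $f$ and $h$ we have $\langle\delta_kf\rangle=0$ and
\begin{equation}
\big\langle\delta_kf\;\overline{\delta_lh}\big\rangle
=\beta\,\mathbf 1_{k=l}\,\langle f\bar h\rangle+\big\langle\db_lf\;\overline{\db_kh}\big\rangle .
\label{eq:bk}
\end{equation}
To see this, note that $p\,\delta_kf=(\partial_k-\beta\bar x_k)(pf)$ and $p\,\db_kf=\db_k(pf)$. For the weight $e^{-\beta\|\x\|^2}$, the operator $\partial_k-\beta\bar x_k$ is the adjoint of $-\db_k$, and $[\db_l,\partial_k-\beta\bar x_k]=-\beta\mathbf 1_{k=l}$. Two integrations by parts, applied to the smooth functions $pf$ and $ph$, give Eq.~(\ref{eq:bk}).

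Now let $G_k=F_k-\beta\bar\mu_k=\delta_k1+\beta(\bar x_k-\bar\mu_k)$. Since $\langle|\delta_k1|^2\rangle=\beta$ and $\langle(x_k-\mu_k)\,\delta_k1\rangle=-1$, we obtain
\begin{equation}
\big\langle|x_k-\mu_k|^2\big\rangle=\frac1\beta+\frac{\langle|G_k|^2\rangle}{\beta^2}.
\label{eq:exact}
\end{equation}
This holds in any orthonormal basis. The first term is the usual Bayesian Cram\'er-Rao bound, and our task is to show that the second cannot be small.

Let $\TT$ be an admissible $N\times N$ matrix and put $\psi_i=\sum_k\delta_kT_{ik}$. Equation~(\ref{eq:bk}) and the Cauchy-Schwarz inequality give
\[
E\|\boldsymbol\psi\|^2\le\beta E\|\TT\|^2+E\|\db\TT\|^2,
\]
where $\db\TT$ is the tensor $(\db_lT_{ik})$. The function $PF_iT_{ik}=\bar p\,(\partial_ip)\,T_{ik}\,e^{-\beta\|\x\|^2}$ is smooth and decays rapidly, so its $\partial_k$ derivative integrates to zero. Together with $\langle\psi_i\rangle=0$, this gives
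\[
\sum_i\langle G_i\psi_i\rangle=-\sum_{i,k}\langle T_{ik}\,\partial_kF_i\rangle
=\sum_m\Big\langle\frac{d_m}{z_m^2}\,\uu_m^\dagger\TT\bar\uu_m\Big\rangle .
\]
Each term on the right is absolutely integrable, because averaging over $d_m$ supplies a factor $|z_m|^2$. Expanding $E\|\bar\GG-\boldsymbol\psi\|^2\ge0$, we conclude that
\begin{equation}
E\|\GG\|^2\ \ge\ 2\,\mathrm{Re}\sum_mE\Big[\frac{d_m}{z_m^2}\,\uu_m^\dagger\TT\bar\uu_m\Big]-\beta E\|\TT\|^2-E\|\db\TT\|^2 .
\label{eq:var}
\end{equation}

\subsection*{Dark Fringes}

In~\cite{bsw}, the departure of the Fisher information from its ideal value is measured by the matrix
\[
\CC=\sum_mw_m\uu_m\uu_m^T\,\phi(z_m),\qquad\phi(z)=z/\bar z .
\]
We choose $\TT$ so that all terms of Eq.~(\ref{eq:var}) that involve two different detectors are absorbed into a nonnegative quadratic form in $\CC$. What remains does not depend on the geometry of $\A$.

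The choice uses the operator $\mathcal N=-\sum_k(\partial_k-\bar x_k)\db_k$. Under the prior it satisfies
\begin{equation}
E[(\mathcal Nf)\,\bar h]=\sum_kE\big[\db_kf\;\overline{\db_kh}\big],\qquad \db_k\,\mathcal N=(\mathcal N+1)\,\db_k .
\label{eq:N}
\end{equation}
On functions of $z=\uu^\dagger\x+b$, with $\|\uu\|=1$, it acts as $-(\partial-\bar z+\bar b)\db$.

We expand $\phi(z)$ in eigenfunctions of $\mathcal N$. Multiplication by $e^{\bar bz-|b|^2/2}$ is a unitary map from $L^2(CN(b,1))$ to $L^2(CN(0,1))$, and it turns $\mathcal N$ into $-(\partial-\bar z)\db$. By Laguerre's equation, $z^aL_j^{(a)}(|z|^2)$ is an eigenfunction of the latter operator with eigenvalue $j$. These functions are orthogonal for distinct $(a,j)$ and have squared norms $(j+a)!/j!$. For $a\ge2$, the relation $L_j^{(a)}=\sum_{i\le j}L_i^{(a-1)}$ gives
\[
\frac1v=\sum_{j\ge0}\frac{j!\,(a-1)!}{(j+a)!}\,L_j^{(a)}(v)\qquad\text{in }L^2(v^ae^{-v}dv).
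\]
Apply this to each term of $e^{\bar bz}\phi(z)=\sum_n\bar b^nz^{n+2}/(n!\,|z|^2)$. We find $\phi=\sum_{j\ge0}\phi_{j,b}$ in $L^2(CN(b,1))$, where $\mathcal N\phi_{j,b}=j\phi_{j,b}$ and
\[
\phi_{j,b}(z)=e^{-\bar bz}\sum_{n\ge0}\frac{(n+1)\,j!}{(n+j+2)!}\,\bar b^n z^{n+2}L_j^{(n+2)}(|z|^2).
\]
This is a polynomial in $\bar z$ whose coefficients are entire functions of $z$ of exponential type, each vanishing at $z=0$. Both $\phi_{j,b}$ and $(\db\phi_{j,b})/z$ are therefore admissible. Keeping only the term $n=0$ in the squared norm gives
\begin{equation}
\nu_j(b):=E|\phi_{j,b}(z)|^2\ \ge\ \frac{e^{-|b|^2}}{(j+1)(j+2)} .
\label{eq:nu}
\end{equation}
The matrices $\CC_j=\sum_mw_m\uu_m\uu_m^T\phi_{j,b_m}(z_m)$ sum to $\CC$ and satisfy $\mathcal N\CC_j=j\CC_j$. In particular they are mutually orthogonal.

Fix an integer $j_0$ and define
\[
\kappa_m=\sum_{j=0}^{j_0}\frac{\phi_{j,b_m}}{\beta+2j},\qquad
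\TT_0=\alpha\sum_mw_m\uu_m\uu_m^T\kappa_m(z_m)=\alpha\sum_{j=0}^{j_0}\frac{\CC_j}{\beta+2j}.
\]
Our weight is
\begin{equation}
\TT=\TT_0-\sum_m(d_m-\lambda_m)\,\frac{\db\kappa_m(z_m)}{z_m}\,\uu_m\uu_m^T .
\label{eq:T}
\end{equation}
Since $\db_l\lambda_m=\alpha w_mz_mu_{ml}$, its derivative is
\[
\db\TT=2\,\db\TT_0-\sum_m(d_m-\lambda_m)\,\frac{\db^2\kappa_m(z_m)}{z_m}\,\uu_m^{\otimes3}.
\]
Given $\x$, the variables $d_m-\lambda_m$ are independent, with mean zero and variance $\alpha w_m|z_m|^2$. The three terms of Eq.~(\ref{eq:var}) are thus
\begin{align*}
\sum_mE\Big[\frac{d_m}{z_m^2}\uu_m^\dagger\TT\bar\uu_m\Big]
&=\alpha\sum_mw_mE\big[\db\kappa_m\,\overline{\db\phi}\big]+\alpha E\Tr(\CC^\dagger\TT_0),\\
E\|\TT\|^2&=\alpha\sum_mw_mE|\db\kappa_m|^2+E\|\TT_0\|^2,\\
E\|\db\TT\|^2&=\alpha\sum_mw_mE|\db^2\kappa_m|^2+4E\|\db\TT_0\|^2,
\end{align*}
where the scalar functions are evaluated at $z_m$ and we used $\db\phi=-z/\bar z^2$.

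The function $\phi$ is bounded and its weak gradient is locally integrable, so $E[\db\kappa_m\overline{\db\phi}]=E[(\mathcal N\kappa_m)\bar\phi]$. By Eq.~(\ref{eq:N}), applying $\db$ or $\db^2$ to an eigenfunction with eigenvalue $j$ multiplies its squared norm by $j$ or $j(j-1)$, and orthogonality between different $j$ is preserved. Substitution in Eq.~(\ref{eq:var}) yields
\begin{align}
E\|\GG\|^2&\ge\alpha\sum_{m}\sum_{j\le j_0}w_m\nu_j(b_m)\Big[\frac{2j}{\beta+2j}-\frac{\beta j+j(j-1)}{(\beta+2j)^2}\Big]\nonumber\\
&\qquad+\alpha^2\sum_{j\le j_0}E\|\CC_j\|^2\Big[\frac2{\beta+2j}-\frac{\beta+4j}{(\beta+2j)^2}\Big]\nonumber\\
&=\alpha\sum_m\sum_{j\le j_0}w_m\nu_j(b_m)\frac{j(\beta+3j+1)}{(\beta+2j)^2}+\alpha^2\beta\sum_{j\le j_0}\frac{E\|\CC_j\|^2}{(\beta+2j)^2}.
\label{eq:main}
\end{align}
The last sum is nonnegative and we drop it. Jensen's inequality gives $\sum_mw_me^{-|b_m|^2}\ge Ne^{-r}$. Using Eq.~(\ref{eq:nu}) and letting $j_0\to\infty$, we get $E\|\GG\|^2\ge\alpha Ne^{-r}S(\beta)$. Equations~(\ref{eq:phase}) and~(\ref{eq:exact}) then give
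\[
\MM(\alpha)\ge\frac\alpha\beta+e^{-r}\frac{\alpha^2}{\beta^2}S(\beta)-\frac{\alpha}{sN}.
\]
Take $s=(1+\alpha)/\sqrt N$, so that $\beta=(1+\alpha)(1+N^{-1/2})$. The sum of the first two terms is at least $(1+N^{-1/2})^{-4}\ge1-4N^{-1/2}$ times its value at $\beta=1+\alpha$. That value is at most $3/2$, because $j(\beta+3j+1)\le(\beta+2j)^2$ implies $S\le1/2$. Finally $\alpha/(sN)\le N^{-1/2}$. This proves Eq.~(\ref{eq:lower}).

The $j$th term of Eq.~(\ref{eq:S}) is at least
\[
\frac{j}{(j+1)(j+2)(\beta+2j)}\ge\frac1\beta\Big(\frac1j-\frac3{j^2}-\frac2\beta\Big).
\]
For $\alpha\ge1$, summing over $j\le\alpha$ gives $S(1+\alpha)\ge(\ln\alpha-7)/(1+\alpha)$. Since $(\alpha/(1+\alpha))^3\ge1-3/\alpha$ and $3\ln\alpha<2\alpha$, Eq.~(\ref{eq:lowerlog}) follows. This completes the proof of Result~1.

\subsection*{Holographic Measurement}

As its reference grows without bound, phase-quadrature holography observes the field in Gaussian noise of unit variance. Its error per mode is then at most $\alpha/(1+\alpha)$, the first term of Eq.~(\ref{eq:lower}), and is below one at every intensity.

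A finite reference cannot remove the dark fringes of a field as bright as itself. For $R\ge1$, setting $\alpha=R$ in Eq.~(\ref{eq:lowerlog}) gives $W(R)\ge1+\ln R/(eR)-10/R$. In the other direction, Result~2 bounds the excess error at each $\alpha\ge1$ by
\[
\frac{e^{-r}\ln\alpha+Ke^{-r/3}}{\alpha}=\frac{re^{-r}\ln R+re^{-r}\ln(1/r)+Kre^{-r/3}}{R}\le\frac{\ln R}{eR}+O\Big(\frac1R\Big),
\]
uniformly in $r$. This proves Eq.~(\ref{eq:W}). Since $W$ is nonincreasing and exceeds one for large $R$, it exceeds one everywhere. Inverting Eq.~(\ref{eq:W}), the reference needed for $W(R)\le1+\epsilon$ is $(1+o(1))\ln(1/\epsilon)/(e\epsilon)$ photons per mode.

\subsection*{Phase Retrieval}

Let $R=0$ and $\alpha=24$. For $j\ge1$ we have $(26+3j)/(25+2j)^2\ge3/(4(j+18))$, which reduces to $20j\ge3$. Also $j/((j+1)(j+2))=2/(j+2)-1/(j+1)$. With the harmonic number $H_{18}=3.49510\ldots$, it follows that
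\[
S(25)\ge\frac34\Big[\frac{2(H_{18}-3/2)}{16}-\frac{H_{18}-1}{17}\Big]>0.0769 .
\]
Every reference-free system therefore has
\[
\MM(24)\ge0.96+0.9216\times0.0769-7/\sqrt N>1.03-7/\sqrt N .
\]
For a megapixel field this already exceeds $1.02$. Result~2 gives $W(0)\le5/4$, which completes the derivation of Result~3.

The term dropped from Eq.~(\ref{eq:main}) also measures the cost of small interferometers. For $R=0$ we have $\phi_{0,0}=z^2/2$. If each row of $\A$ has at most $L$ nonzero entries, then
\[
2E\|\CC_0\|^2=\Big\|\sum_mw_m(\uu_m\uu_m^\dagger)^{\otimes2}\Big\|^2\ge\sum_k\Big(\sum_mw_m|u_{mk}|^4\Big)^2\ge\frac N{L^2}.
\]
Keeping the term $j=0$ adds $\alpha^3/(2L^2(1+\alpha)^3)-O(N^{-1/2})$ to the right side of Eq.~(\ref{eq:lower}). An excess of the order $1/L^2$ that appears in~\cite{bsw} is thus unavoidable, and it comes on top of the dark-fringe term.

\section*{Example Measurement Systems}

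This section proves Result~2. Let $k_N\ge6$ be integers that tend to infinity, as slowly as we like. By Tchakaloff's theorem~\cite{bt}, there is a probability distribution on at most $\binom{2N+k_N}{k_N}$ unit vectors $\uu_m$ that agrees with the uniform distribution on the sphere of $\mathbb C^N$ for all polynomials in $(\uu,\bar\uu)$ of degree at most $k_N$. We call its probabilities $w_m/N$ and write $E_u$ for its average. The system has rows $\sqrt{w_m}\,\uu_m^\dagger$ and reference amplitudes $\rho_m=\sqrt{Rw_m}$. It satisfies $\A^\dagger\A=\II$ and $\|\boldsymbol\rho\|^2=RN$, and it does not depend on $\alpha$. Detector $\uu$ has normalized amplitude $z=\uu^\dagger\x+\sqrt r$.

We show that, with a weak side observation, the posterior variance $V$ per mode asymptotically solves
\begin{equation}
1-V=V\big(s+\tau J(V)\big),\qquad J(V)=E\frac{|\omega|^2}{|\omega|^2+V},\quad\omega\sim CN(\sqrt r,1-V),
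\label{eq:fp}
\end{equation}
where $\tau$ is the number of signal photons per mode that we use. This is the form taken by the state evolution equations of~\cite{barbier,maillard} when each detector rarely fires, and the use of a side observation follows those papers. We first bound the solutions, then derive the equation, and finally remove the side observation.

\subsection*{The Scalar Equation}

We claim that for $r\ge0$, $\tau\ge1$ and $0<V<1$,
\begin{equation}
\tau VJ(V)\le1-V\quad\Longrightarrow\quad\tau V\le U(\tau,r).
\label{eq:scalar}
\end{equation}

Shifting a centered Gaussian can only reduce the probability of a disk about the origin~\cite{anderson}, so $J$ is at least its value $J_0$ at $r=0$. In terms of $v=V/(1-V)$,
\[
J_0=\int_0^\infty\frac{t\,e^{-t}}{t+v}\,dt=1-ve^v\int_v^\infty\frac{e^{-t}}t\,dt .
\]
Put $\Phi(v)=(1+v)J_0=J_0/(1-V)$. Then $v\,dJ_0/dv=\Phi-1$, so
\[
\Phi'=\frac{\Phi}{1+v}+\frac{(1+v)(\Phi-1)}v .
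\]
At any critical point, $1/\Phi=1+v/(1+v)^2\le5/4$. Since $\Phi\to1$ as $v\to0$ and as $v\to\infty$, we have $\Phi\ge4/5$ everywhere. Hence $\tau V\le5/4$.

Next write $J=1-V\Lambda$. With $q=1-V$, the Laplace transform of $|\omega|^2$ gives
\[
\Lambda=E\frac1{|\omega|^2+V}=\int_0^\infty\frac{e^{-tV}}{1+tq}\exp\Big(-\frac{tr}{1+tq}\Big)dt .
\]
The range $t\le1$ contributes at most one. For $t\ge1$ we use
\[
\frac1{1+tq}\le\frac{1+tV}t,\qquad \exp\Big(-\frac{tr}{1+tq}\Big)\le e^{-rt/(1+t)}\le e^{-r}+\frac{re^{-r/2}}t .
\]
These give $\Lambda\le1+e^{-r}(\ln(1/V)+2)+re^{-r/2}$. There is nothing to prove if $\tau V\le1$. Otherwise $\Lambda\le1+D$, where $D=e^{-r}\ln\tau+5e^{-r/3}$, and so
\begin{equation}
(\tau V-1)J\le1-V-J\le VD .
\label{eq:excess}
\end{equation}
Suppose $\tau$ exceeds a large absolute constant $\tau_0$. Then $V\le5/(4\tau)$ gives $J=1-O(\ln\tau/\tau)$, and Eq.~(\ref{eq:excess}) gives $\tau V=1+O(\ln\tau/\tau)$. A second use of Eq.~(\ref{eq:excess}) gives
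\[
\tau V-1\le\frac D\tau\Big(1+O\Big(\frac{\ln\tau}\tau\Big)\Big)=\frac{e^{-r}\ln\tau+O(e^{-r/3})}{\tau}.
\]
If $\tau\le\tau_0$ and $r$ exceeds a large absolute constant, then $J\ge1/2$ and $\tau V-1\le2D=O(e^{-r/3}/\tau)$. If both $\tau$ and $r$ are bounded, the bound $5/4$ suffices. This proves Eq.~(\ref{eq:scalar}) for a suitable $K$.

\subsection*{The Posterior Variance}

Fix $\alpha>1$, $r=R/\alpha$ and $0<\epsilon<\min(1,\alpha-1)$. By discarding photons at random we obtain counts $\dd$ with means $\tau w_m|z_m|^2$, for any $\tau\le\alpha$. An error attained from these counts is an upper bound on the optimal error. We again supply $\bz$ as in Eq.~(\ref{eq:side}), now with $\beta=1+\tau+s$, and write
\[
\bxi=\x-\bmu,\quad\bS=\langle\bxi\bxi^\dagger\rangle,\quad q=\|\bmu\|^2/N,\quad V=1-q,\quad
\hat\lambda=\langle|z|^2\rangle,\quad\tilde\lambda=E\big[|z|^2\mid\dd\big].
\]
By Eq.~(\ref{eq:post}), the posterior is a Gaussian whose center is affine in $\bz$, times the squared modulus of a polynomial of degree $\sum_md_m$. Its moments therefore grow polynomially in $(\dd,\bz)$, which justifies the differentiations below.

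We use two standard derivative formulas. First, for a real vector $X$ observed as $\sqrt\gamma X$ plus standard Gaussian noise, the derivative of the minimum mean square error in $\gamma$ is minus the expected squared norm of the posterior covariance~\cite{pp}. Applied conditionally on $\dd$, this gives
\[
-\partial_sE\Tr\bS\ge E\|\bS\|^2 .
\]
Second, for a Poisson count of mean $\tau X$ with $E|X\ln X|<\infty$, the derivative of the mutual information in $\tau$ is $E[X\ln X-\hat X\ln\hat X]$, where $\hat X$ is the posterior mean~\cite{gsv}. Apply this to one detector at a time, conditionally on the others, in $I(\dd;\bz)=I(\x;\dd)-I(\x;\dd\mid\bz)$. The result is
\[
\partial_\tau I(\dd;\bz)=N\,E\,E_u\Big[\hat\lambda\ln\frac{\hat\lambda}{\tilde\lambda}-\hat\lambda+\tilde\lambda\Big]\ge N\,E\,E_u\big(\hat\lambda^{1/2}-\tilde\lambda^{1/2}\big)^2 .
\]
Now $0\le E\Tr\bS\le N$ and $0\le I(\dd;\bz)\le I(\x;\bz)\le sN$. Averaging over $(\tau,s)\in[\alpha-\epsilon,\alpha]\times[\epsilon^2,2\epsilon^2]$ shows that for each $N$ some such pair satisfies
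\begin{equation}
E\|\bS\|^2\le2N/\epsilon^2,\qquad E\,E_u\big(\hat\lambda^{1/2}-\tilde\lambda^{1/2}\big)^2\le4\epsilon .
\label{eq:good}
\end{equation}
We use this pair from now on. Limits of random quantities below are in probability over the data and $\uu$, as $N\to\infty$.

Since $\|\x\|^2/N\to1$ in mean square, $\Tr\bS/N-V\to0$. Put $\eta=\uu^\dagger\bxi$ and $\omega=\langle z\rangle=\sqrt r+\uu^\dagger\bmu$. Let $\bxi_1,\bxi_2$ be independent posterior draws and $\Omega=\bxi_2^\dagger\bxi_1/N$, so that $\langle|\Omega|^2\rangle=\|\bS\|^2/N^2\to0$. The moments of the sphere up to degree six give
\begin{gather*}
E_u\big|\langle|\eta|^2\rangle-\Tr\bS/N\big|^2\le\langle|\Omega|^2\rangle,\qquad
E_u|\langle\eta^2\rangle|^2\le2\langle|\Omega|^2\rangle,\\
E_u\big|\langle\eta|\eta|^2\rangle\big|^2\le6N^{-2}\big\langle|\Omega|\,\|\bxi_1\|^2\|\bxi_2\|^2\big\rangle .
\end{gather*}
Thus $\langle|\eta|^2\rangle-V$, $\langle\eta^2\rangle$ and $\langle\eta|\eta|^2\rangle$ all tend to zero. By Eq.~(\ref{eq:exact}), $\hat\lambda\ge\langle|\eta|^2\rangle\ge1/\beta$ always, and hence $V\ge1/\beta-o(1)$.

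Let a superscript $+$ denote a quantity recomputed with one more count at detector $\uu$. Bayes' rule gives $\bmu^+-\bmu=\langle\bxi|z|^2\rangle/\hat\lambda$. It follows that $\|\bmu^+-\bmu\|^2\le\beta^2\|\bS\|\langle|z|^4\rangle=o(N)$, so $q^+-q\to0$. It also follows that
\begin{equation}
\uu^\dagger(\bmu^+-\bmu)=\frac{\omega\langle|\eta|^2\rangle+\bar\omega\langle\eta^2\rangle+\langle\eta|\eta|^2\rangle}{|\omega|^2+\langle|\eta|^2\rangle}=\frac{\omega V}{|\omega|^2+V}+o(1).
\label{eq:add}
\end{equation}

Let $\chi$ be smooth and compactly supported, and put $\mathbf f(\dd,\bz)=\chi(q)\bmu$. Gaussian integration by parts gives $E[\x^\dagger\mathbf f]=E\sum_k\partial_kE[f_k\mid\x]$. Differentiating the Poisson means and Eq.~(\ref{eq:side}), and then conditioning on the data, we get
\begin{equation}
E[q\chi(q)]=\tau\,E\,E_u\big[\bar\omega\,\uu^\dagger(\mathbf f^+-\mathbf f)\big]+\frac{\sqrt s}N\,E\sum_k\frac{\partial f_k}{\partial\zeta_k}.
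\label{eq:stein}
\end{equation}
Since $\partial\langle h\rangle/\partial\zeta_k=\sqrt s\,\langle h\,\bar\xi_k\rangle$, the last term equals
\[
\frac sN\,E[\chi(q)\Tr\bS]+O\Big(\frac{E[q\|\bS\|]}N\Big)=sE[\chi(q)V]+o(1).
\]
In the first term on the right of Eq.~(\ref{eq:stein}), the integrand has uniformly bounded moments, because $z\sim CN(\sqrt r,1)$ and $\hat\lambda\ge1/\beta$. By Eq.~(\ref{eq:add}) and $q^+-q\to0$, it equals $\chi(q)V|\omega|^2/(|\omega|^2+V)+o(1)$. Because $k_N\to\infty$, each moment of $\omega$ under $E_u$ approaches that of $CN(\sqrt r,q)$, uniformly for bounded $q$. The method of moments therefore lets us replace the average over $\uu$ by $\chi(q)VJ(V)$.

Take a subsequence along which $\MM(\alpha)$ tends to its upper limit, $(\tau,s)$ converges, and $V$ converges in law. The limit law is supported on $[1/\beta,1]$, and Eq.~(\ref{eq:stein}) becomes
\[
E\Big[\chi(1-V)\Big(1-V-V\big(s+\tau J(V)\big)\Big)\Big]=0 .
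\]
Since $\chi$ is arbitrary, the limit law is supported on solutions of Eq.~(\ref{eq:fp}). Since $s>0$, these satisfy $V<1$ and $\tau VJ(V)\le1-V$. The variables $q$ are uniformly integrable, so Eq.~(\ref{eq:scalar}) gives, along the subsequence,
\begin{equation}
\lim\frac1NE\|\x-\bmu\|^2=\lim E[V]\le\frac{U(\tau,r)}\tau .
\label{eq:withside}
\end{equation}

\subsection*{Removing the Side Observation}

It remains to approximate $\bmu$, up to a phase, from the counts alone. Let
\[
\QQ=E[\x\x^\dagger\mid\dd]/N,\qquad\QQ'=\langle\x\x^\dagger\rangle/N=(\bmu\bmu^\dagger+\bS)/N .
\]
The difference $\hat\lambda-\tilde\lambda$ is $N\uu^\dagger(\QQ'-\QQ)\uu$ plus a term that is real-linear in $\uu$. The moments of the sphere up to degree four then give
\[
E_u(\hat\lambda-\tilde\lambda)^2\ge\frac N{N+1}\|\QQ'-\QQ\|^2 .
\]
By the Cauchy-Schwarz inequality and Eq.~(\ref{eq:good}),
\[
E\,E_u(\hat\lambda-\tilde\lambda)^2\le\Big(4\epsilon\,E\,E_u\big(\hat\lambda^{1/2}+\tilde\lambda^{1/2}\big)^6\Big)^{1/2}=O(\epsilon^{1/2}),
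\]
with a constant that depends only on $r$. Hence $E\|\QQ-\bmu\bmu^\dagger/N\|^2\le O(\epsilon^{1/2})+o(1)$.

Choose $\xh(\dd)$ to minimize $\|\QQ-\xh\xh^\dagger/N\|$. Then $\|\xh\xh^\dagger-\bmu\bmu^\dagger\|\le2\|N\QQ-\bmu\bmu^\dagger\|$, and
\[
\dist(\xh,\bmu)^4\le\big(\|\xh\|^2+\|\bmu\|^2\big)^2-4|\xh^\dagger\bmu|^2\le2\|\xh\xh^\dagger-\bmu\bmu^\dagger\|^2 .
\]
It follows that $E[\dist(\xh,\bmu)^2]/N\le O(\epsilon^{1/4})+o(1)$. The triangle inequality and Eq.~(\ref{eq:withside}) now give
\[
\limsup_{N\to\infty}\sqrt{\MM(\alpha)/\alpha}\le\max_{\alpha-\epsilon\le\tau\le\alpha}\sqrt{U(\tau,r)/\tau}+O(\epsilon^{1/8}).
\]
Letting $\epsilon\to0$ proves Eq.~(\ref{eq:upper}) for $\alpha>1$. The zero estimate handles $\alpha=1$. This completes the proof of Result~2.

\section*{Discussion}

The equivalence between holography and phase retrieval found in~\cite{bsw} holds in the limit of bright fields. We have determined how quickly the best fixed system can approach that limit. Without a reference the excess error per mode is $(\ln\alpha+O(1))/\alpha$, and a reference multiplies the logarithm by $e^{-R/\alpha}$. At the $10^4$ photons per mode simulated in~\cite{bsw}, the leading term is about $0.1\%$. At a few tens of photons per mode the excess is at least a few percent, and neither more modes nor more detectors will remove it. On the other hand, the error of the best large reference-free system is never more than a quarter above the quantum limit.

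Several questions remain. We have not found the exact value of $W(0)$ or the bounded term that accompanies the logarithm. We suspect, but have not proved, that the systems of the previous section are asymptotically optimal at every $\alpha$ when $R=0$. Those systems use very many detectors, and we have analyzed them only on Gaussian fields of known mean intensity. Finally, the lower bound assumes that the network is fixed. A programmable network could use early counts to steer its outputs away from dark fringes, and our argument does not limit what it might gain.

\end{document}
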